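# Predictive Splash for Near-Optimally Parallelizing Inference in Contiguous Probabilistic Circuits on Typical Evidence

Claude

*Autonomous unpublished manuscript*

## Abstract

Message schedules for belief propagation are limited by the distance over which evidence must travel, and the standard ways around this limit multiply the work by a polynomial factor. We show that neither cost is necessary when the evidence is drawn from the model. Consider any probabilistic circuit of size $S$ whose gates have intervals as scopes. We give a randomized algorithm that computes the likelihood to relative error $\epsilon$ and all posterior marginals to additive error $\epsilon$, with probability $1-\delta$ over the evidence and its own coins. It uses $S\,\mathrm{polylog}(S/\epsilon\delta)$ arithmetic operations and $\mathrm{polylog}(S/\epsilon\delta)$ depth, and needs no mixing or positivity assumption. The result covers junction tree inference in Bayesian networks. It also covers inside-outside parsing of sentences drawn from a grammar, with nearly cubic work. Without assumptions on scopes or evidence, we evaluate to additive error, at the same cost, every monotone circuit whose degree, gate values and derivatives are polynomially bounded.

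## 1 INTRODUCTION

Processors now gain speed mainly by adding parallel units, while the sum-product recursions behind probabilistic inference remain long chains of dependent steps. A useful parallel algorithm must shorten these chains without adding much work. Ideally, a task of sequential cost $S$ would take time close to $S/p$ on $p$ processors, for every $p\le S$.

Gonzalez et al. [2009] studied this question for belief propagation (BP). They showed that message schedules on a chain of $n$ vertices need time $\Omega(n/p+\tau_\epsilon)$, where $\tau_\epsilon$ is the distance that messages must travel to reach accuracy $\epsilon$. Their ResidualSplash algorithm matches this bound. However, $\tau_\epsilon$ can be of order $n$, for example when each state is a permutation of the previous one and only the first is observed. Later schedulers [Aksenov et al., 2020] still move information one edge at a time, and the speculative method of Maleki et al. [2014] relies on the chain forgetting its past.

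Alternatively, Pennock [1998] and Hassan et al. [2021] reach logarithmic depth by multiplying potentials together. However, with $q$ states this turns a matrix-vector product of cost at most $q^2$ into a matrix product of classical cost $q^3$. General depth reduction for arithmetic circuits [Valiant et al., 1983, Miller et al., 1988] has a polynomial overhead of the same kind. For context-free parsing it raises the work from $n^3$ to about $n^6$ [Rytter, 1985], or to $n^{2\omega}\ge n^4$ with fast matrix multiplication. Finally, Snir [1991] proved that exact monotone circuits of depth $o(n)$ cannot avoid the cubic cost on a chain.

In this work we avoid both the sequential term and the polynomial overhead by using subtraction, randomness, and the statistics of the evidence. The main obstacle turns out to be numerical scale. Messages are exponentially small, and the constants that normalize them are usually found one after another. We obtain these constants from an auxiliary predictor of the evidence, which we can build in parallel. Our contributions are:

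- An algorithm with nearly linear work and polylogarithmic depth that evaluates, to additive error, any monotone circuit with polynomially bounded degree, values and derivatives (Theorem 4.1).
- Our main result, the PredictiveSplash algorithm, which attains the same bounds for inference in every contiguous probabilistic circuit when the evidence is drawn from the circuit (Theorem 5.4 and Corollary 5.5).
- The same guarantee for junction trees of Bayesian networks and for probabilistic context-free grammars, again on evidence drawn from the model (Section 6).

## 2 BELIEF PROPAGATION AS A CIRCUIT

On a tree, BP computes each message entry as a weighted sum of products of earlier entries. We work with the general form of such a computation.

A **monotone circuit** is a directed acyclic graph (DAG) of gates with a root. A leaf $v$ holds a number $f_v\ge0$. A sum gate has value $f_v=\sum_u w_{vu}f_u$, with nonnegative weights on its children. A product gate multiplies two children. The size $S\ge 2$ counts gates and wires.

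The degree $|v|$ is $1$ at a leaf, the maximum of the children's degrees at a sum gate, and their total at a product gate. Let $n$ be the largest degree and $U_k=\{v:|v|\le2^k\}$. Circuits are given with their degrees and a topological order.

In a weighted DAG, the **path sum** from $a$ to $b$ is the total weight of all paths from $a$ to $b$. A path weighs the product of its edge weights, and the empty path weighs $1$.

Give the wire from a sum gate $v$ to $u$ the weight $w_{vu}$. Give the wire from a product gate to one child the value of the other child. The resulting path sum is the derivative $D(a,b)=\partial f_a/\partial f_b$.

At each product gate, call a child of larger degree **heavy** and the other **light**, breaking ties arbitrarily. Let $T(a,b)\le D(a,b)$ be the path sum over **heavy paths**, those that never step from a product gate to its light child. By induction,

$$f_a=\sum_{\text{leaves }b}T(a,b)f_b. \tag{2.1}$$

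Light children of gates in $U_k$ lie in $U_{k-1}$. Once the values on $U_{k-1}$ are known, (2.1) is therefore a linear problem on $U_k$. Halving the degree in this way is the idea behind classical depth reduction [Valiant et al., 1983].

**Definition 2.1 (Contiguous Probabilistic Circuit).** *A monotone circuit over finite-valued variables $y=(y_1,\dots,y_n)$ is **contiguous** if each gate is given an integer interval $I_v=(l_v,r_v]$, its scope, such that:*

- *a leaf has scope $\{j\}$, and its value is a probability distribution evaluated at $y_j$;*
- *a sum gate has the same scope as each of its children;*
- *the scopes of a product gate's children partition its scope;*
- *the root has scope $(0,n]$.*

*It is **probabilistic** if the weights at every sum gate add to one.*

The term contiguous follows Zhang et al. [2025]. The class includes hidden Markov models and tree models, and different gates may split the same interval at different points. We discard symbols that no leaf can emit. An unobserved variable is treated as having a single value.

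In a probabilistic circuit each $f_v$ is a distribution on the variables in $I_v$. To sample from it, choose one random child at each sum gate, use both children of each product gate, and draw a symbol at each leaf reached. Each gate is used at most once. The likelihood and the posterior marginals are determined by [Darwiche, 2003]

$$\mathbf P(y)=f_{\rm root},\qquad \mathbf P(y,\ v\text{ used})=D({\rm root},v)\,f_v. \tag{2.2}$$

We count exact arithmetic operations, comparisons and uniform random draws at unit cost, and allow concurrent reads. On $p$ processors, the running time is of order work$/p$ + depth [Brent, 1974]. Throughout, $0<\epsilon,\delta\le1/2$.

## 3 PARALLEL PATH SUMS

We begin with the linear problem. Let $A\ge0$ be the weight matrix of a topologically ordered DAG with $m\ge2$ vertices and edges in total. Its matrix of path sums is $A^*=(I-A)^{-1}$, and we want $A^*b$.

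This is a special case of the systems treated by directed Laplacian and M-matrix solvers [Cohen et al., 2017, Ahmadinejad et al., 2019]. We give a short direct solver with polylogarithmic depth. It corrects residuals by simulation, as in Halton [1962]. Related corrections drive parareal methods [Lions et al., 2001], including randomized ones [Lin and Zhou, 2026].

Number the vertices in topological order. Following Valiant [1977], **label** each edge by the position $j\ge1$ of the most significant bit in which its endpoints differ.

**Lemma 3.1 (Labels).** *Between two edges of equal label on a path there is an edge of larger label.*

*Proof of Lemma 3.1.* An edge of label $j$ changes bit $j$ from $0$ to $1$. Only an edge of larger label can change it back. □

Suppose first that the rows of $A$ sum to at most one. Then $A$ defines a random walk $X_0,X_1,\dots$, whose missing probability leads to a sink $\dagger$. All vectors are zero at $\dagger$.

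Subdivide every edge by a new vertex, at which $b=0$ and the walk continues with probability one. The **height** of this vertex is the label of its edge. Original vertices have height $0$, and the sink has height $\infty$. There are $H=O(\log m)$ finite heights. On any path, two vertices of equal height are separated by a higher one. We keep the name $A$ for the subdivided walk and set $M=6H$.

**Algorithm 1: RandomSplash$(A,b,x)$**

```
ρ ← b + Ax − x                                   // residual
forall heights j and k = 1..M, independently, do in parallel
    every vertex draws a pointer from its row of A
    forall v of height j, by pointer jumping:
        up_k(v)  ← first vertex of height > j reached from v
        sum_k(v) ← total of ρ from v up to, not including, up_k(v)
d(†) ← 0
for heights j from largest to smallest do
    forall v of height j do in parallel
        d(v) ← (1/M) Σ_k [ sum_k(v) + d(up_k(v)) ]
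return x + d
```

The graph is acyclic, so following one set of pointers from any vertex gives an exact sample of the walk. One call takes $O(m\log^3m)$ work and $O(\log^2m)$ depth.

**Theorem 3.2 (Splash Convergence).** *Suppose that the rows of $A$ sum to at most one and $\|b\|_\infty\le1$. Starting from $x=0$, after $k\ge1$ calls to RandomSplash every entry of $x-A^*b$ has mean square at most $2^{-k}m^2$.*

*Proof of Theorem 3.2.* Fix a vertex $s$. Let $\mu(v)$ be the probability that the walk from $s$ visits $v$, and define

$$\|g\|^2=\sum_v\mu(v)g(v)^2,\qquad V(g)=\mathbf E_s\sum_t\big(g(X_{t+1})-(Ag)(X_t)\big)^2 .$$

We call the terms being squared the increments of $g$. They are martingale differences.

Condition on the current $x$. The error $e=A^*b-x$ satisfies $e=\rho+Ae$, and the next error is $e'=e-d$. For a fresh walk from $v$, let $v^\uparrow$ be the first higher vertex, and let $\Sigma_v$ be the total of $\rho$ before it. Then $e(v)=\mathbf E_v[\Sigma_v+e(v^\uparrow)]$, so

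$$e'(v)=\mathbf E_v\,e'(v^\uparrow)+\xi(v),\qquad \xi(v)=\mathbf E_v[\Sigma_v+d(v^\uparrow)]-d(v). \tag{3.1}$$

Let $\xi_j$ equal $\xi$ at height $j$ and zero elsewhere. Let $g_j(v)$ be the expectation of $\xi_j$ at the first vertex of height at least $j$ on the walk from $v$, counting $v$ itself. Downward induction on height in (3.1) gives $e'=\sum_jg_j$.

Given the pointers drawn for heights above $j$, the vector $\xi_j$ has mean zero. Also, $g_j$ is a fixed linear function of $\xi_j$. Hence cross terms between different $g_j$ have mean zero in every fixed quadratic form.

Cut the walk from $s$ at its visits to heights at least $j$. Since $g_j=Ag_j$ below height $j$, the increments of $g_j$ on each piece add up to the final value of $\xi_j$ minus its conditional mean. Summing variances over the pieces gives $V(g_j)\le\|\xi_j\|^2$. Jensen's inequality gives $g_j(s)^2\le\|\xi_j\|^2$. With $\Xi=\sum_j\mathbf E\|\xi_j\|^2$, we obtain

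$$\mathbf E\,V(e')\le\Xi,\qquad \mathbf E\,e'(s)^2\le\Xi. \tag{3.2}$$

It remains to bound $\Xi$. Let $v$ have height $i$. The value $d(v)$ averages $M$ conditionally independent samples, and $d=e-\sum_jg_j$. Thus

$$M\,\mathbf E\,\xi(v)^2\le2\,\mathrm{Var}_v\big(\Sigma_v+e(v^\uparrow)\big)+2\sum_{j>i}\mathbf E\,\mathrm{Var}_v\,g_j(v^\uparrow).$$

On the stretch from $v$ to $v^\uparrow$, the increments of $e$ add up to $\Sigma_v+e(v^\uparrow)-e(v)$. For $j>i$, those of $g_j$ add up to $g_j(v^\uparrow)-g_j(v)$. Stretches that start at different vertices of height $i$ on one walk share no step. Multiplying by $\mu(v)$ and summing over the vertices of height $i$ therefore gives

$$M\,\mathbf E\|\xi_i\|^2\le2V(e)+2\sum_j\mathbf E\,V(g_j)\le2V(e)+2\Xi .$$

Summing over $i$ and using $M=6H$ gives $\Xi\le V(e)/2$. Initially $V(e)=\mathrm{Var}_s\sum_tb(X_t)\le m^2$. The claim now follows from (3.2). □

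We next replace the row condition by a bound on path sums. As in Ahmadinejad et al. [2019], we find a diagonal scaling through a sequence of easier systems.

**Theorem 3.3 (Bounded Path Sums).** *Suppose that all entries of $A^*$ are at most a given $R$, and $\|b\|_\infty\le1$. Put $L=\log(mR/\epsilon\delta)$. With probability $1-\delta$, we can compute $A^*b$ to entrywise error $\epsilon$ with work $O(mL\log^4m)$ and depth $O(L\log^3m)$.*

*If we are given only nonnegative edge weights within $\theta\le1/(2mR)$ of the true ones, the error is at most $\epsilon+2\theta m^2R^2$.*

*Proof of Theorem 3.3.* Let $A_j$ keep the edges of label at most $j$, so that $A_0=0$. Put $h_j=A_j^*\mathbf 1$. The entries of $h_j$ lie in $[1,mR]$, and $h_j-A_jh_j=\mathbf 1$.

Rows of $A$ sum to at most $mR$. Hence any $\hat h$ within $1/(4mR)$ of $h_j$ satisfies $A_j\hat h\le\hat h$, and the matrix $A_j(v,w)\hat h(w)/\hat h(v)$ has row sums at most one. Given $\hat h$, we can therefore apply $A_j^*$ to vectors using $O(L)$ Splashes, by Theorem 3.2, Markov's inequality and a union bound.

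By Lemma 3.1, a path of $A_{j+1}$ has at most one edge of label $j+1$. Thus

$$h_{j+1}=h_j+A_j^*(A_{j+1}-A_j)h_j .$$

Two applications of $A_j^*$, to accuracy $(mR)^{-O(1)}$, give the next $\hat h$. After $O(\log m)$ stages we can apply $A^*$.

For perturbed weights $\hat A$, use $\hat A^*-A^*=A^*(\hat A-A)\hat A^*$. If $R'$ is the largest entry of $\hat A^*$, each entry of this difference has magnitude at most $Rm\theta R'\le R'/2$. So $R'\le2R$, and the magnitudes are at most $2\theta mR^2$. Now apply the first part to $\hat A$. □

Reversing all edges gives the same result for the transpose of $A^*$. From now on, negative estimates of nonnegative quantities are replaced by zero.

## 4 WELL-SCALED CIRCUITS

The linear solver already parallelizes any circuit whose numbers have moderate size.

**Theorem 4.1 (Work-Efficient Depth Reduction).** *Suppose that a monotone circuit of size $S$ and degree $n$ has $f_a\le R$ and $D(a,b)\le R$ for all gates, with $R$ given. Put $L=\log(1/\epsilon\delta)+\log(2n)\log(SR)$. With probability $1-\delta$, all $f_a$ and $D({\rm root},a)$ can be computed to additive error $\epsilon$ with work $O(SL\log^4S\log2n)$ and depth $O(L\log^3S\log2n)$.*

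*Proof of Theorem 4.1.* For $k=0,\dots,\lceil\log_2n\rceil$, evaluate (2.1) on $U_k$ by Theorem 3.3, using the previous round's values as weights. This is allowed because $T\le D\le R$. One transposed solve then gives $D({\rm root},\cdot)$. Each solve magnifies earlier errors by $(SR)^{O(1)}$, so accuracy $\epsilon(SR)^{-O(\log 2n)}$ in each solve suffices. □

Induction over gates gives $D(a,b)f_b\le|a|f_a$. If all values lie in $[1/R,R]$, the derivatives are therefore at most $nR^2$, and we obtain relative accuracy as well.

Inference is harder, because $\mathbf P(y)$ is usually $2^{-\Theta(n)}$. Applying Theorem 4.1 directly would cost a factor $n$ in both work and depth. We therefore rescale. Divide the leaves at position $j$ by a number $c_j>0$, and write $Q(I)=\prod_{j\in I}c_j$. In a contiguous circuit this divides $f_a$ by $Q(I_a)$, and divides $T(a,b)$ and $D(a,b)$ by $Q(I_a\setminus I_b)$.

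The $c_j$ must be large enough to bound all these quantities, yet small enough that the root does not become negligible. The following definition separates the two requirements.

**Definition 4.2 (Dominating Predictor).** *A **predictor** $Q$ is a sequence of functions $c_j(y_1,\dots,y_j)>0$ with $\sum_{y_j}c_j\le1$. We write $Q(y)$ for $Q((0,n])$. The predictor **$B$-dominates** $U_k$ if, for every $y$ and all $a,b\in U_k$ with $I_b\subseteq I_a$,*

$$f_a\le B\,Q(I_a),\qquad T(a,b)\le B\,Q(I_a\setminus I_b).$$

Every predictor has $\sum_yQ(y)\le1$. For $Y\sim\mathbf P$, Markov's inequality gives

$$\Pr\big[\,\mathbf P(Y)<\delta\,Q(Y)\,\big]\le\delta. \tag{4.1}$$

On typical evidence, then, no predictor can make the root negligible. It remains to compute a dominating one.

## 5 THE PREDICTIVESPLASH ALGORITHM

Fix a contiguous probabilistic circuit, and set

$$N=5S,\qquad \eta=\frac1{nN},\qquad C=6nN,\qquad B=S^2C^4 .$$

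Since $n\le S$, we have $B=S^{O(1)}$. We build predictors that $B$-dominate $U_0,U_1,\dots$ in turn.

Each predictor is an exact function of $y$, defined from the circuit alone. The algorithm only approximates its values at the observed $y$. We say that $Q$ and the values on a set $U$ are **known to accuracy $\theta$** if each $c_j$ is known to relative error $\theta$, and each $f_u$ with $u\in U$ to additive error $\theta Q(I_u)$.

### 5.1 MIXING A SCANNER INTO A PREDICTOR

In this subsection $U$ is one of the sets $U_k$.

**Definition 5.1 (Scanner).** *A **scanner** over $U$ is a topologically ordered DAG with at most $2S$ states and $O(S)$ edges. Each state $x$ has a time $t_x\in\{0,\dots,n\}$ and is of one of two kinds.*

- *A **choice state** has edges only to states of the same time. Their weights are nonnegative, add to at most one, and depend only on $y_1,\dots,y_{t_x}$.*
- *An **emitting state** has a gate $u\in U$ with $l_u=t_x$. Its only edge has weight $f_u$ and leads to a state of time $r_u$.*

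*We write $W(x,x')$ for its path sums.*

A scanner generates symbols from left to right. We improve a predictor by letting it restart, with small weight, in any state of the scanner. This is the fixed-share idea of Herbster and Warmuth [1998]. Partly emitted gates are handled by prefix probabilities, as in Jelinek and Lafferty [1991].

**Lemma 5.2 (Mixing).** *Let $Q$ be a predictor with $f_u\le BQ(I_u)$ for all $u\in U$ and all $y$. For any scanner over $U$ there is a predictor $Q'$ such that, for all $y$, all intervals $I$, all $u\in U$ and all states with $t_x\le t_{x'}$,*

$$Q(I)\le CQ'(I),\qquad f_u\le CQ'(I_u),\qquad W(x,x')\le CQ'((t_x,t_{x'}]). \tag{5.1}$$

*Moreover, for an absolute constant $\gamma$, suppose that $Q$ and the values on $U$ are known to accuracy $\theta\le S^{-2\gamma}$, and the choice weights to additive error $\theta$. Then the factors of $Q'$ can be computed to relative error $S^\gamma\theta$ by $O(\log 2n)$ rounds of calls to Theorem 3.3. Each round has total size $O(S)$ and $R=S^{O(1)}$.*

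*Proof of Lemma 5.2.* **The graph.** We build a DAG $\Gamma$. Its ordinary vertices are the scanner states, a copy of each gate $u\in U$ at time $l_u$, and vertices $q_0,\dots,q_n$. There are at most $N$ of them. It also has hubs $o_0,\dots,o_n$. Both $q_j$ and $o_j$ have time $j$. The edges are those of the scanner together with the following.

| From | To | Weight |
|---|---|---|
| emitting state | its gate | $1$ |
| sum gate $u$ | child $u'$ | $w_{uu'}$ |
| product gate | left child $u'$ | $1$ |
| product gate with left child $u'$ | right child | $f_{u'}$ |
| leaf $u$ at position $j$ | $o_j$ | $f_u$ |
| $q_{j-1}$ | $q_j$ and $o_j$ | $c_j$ each |
| $o_j$ | each ordinary vertex of time $j$ | $\eta$ |

For a topological order, sort by time. Within one time, list the hub, then $q_j$, then the scanner states, then the gates with parents first.

Each ordinary vertex $x$ defines a random process that extends $y_1,\dots,y_{t_x}$. A gate samples its scope, visiting its descendants depth first from left to right, and then stops. A scanner state follows random edges and samples the gate of each emitting state that it meets. The vertex $q_s$ samples from $c_{s+1},c_{s+2},\dots$. Missing probability stops the process.

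Let $F_x(j)$ be the probability that the output begins with $y_{t_x+1},\dots,y_j$, with $F_x(t_x)=1$. This depends only on $y_1,\dots,y_j$, and

$$\sum_{y_{j+1}}F_x(j+1)\le F_x(j). \tag{5.2}$$

For $j>t_x$, the paths from $x$ to $o_j$ that meet no other hub have total weight $F_x(j)$. This follows by induction. At a product gate or emitting state, either position $j$ lies inside the first gate sampled, or that gate is completed and contributes its value.

In the same way, the hub-free paths from $x$ to an ordinary vertex $x'$ sum to the probability of visiting $x'$ with the correct output so far. Different paths describe disjoint events, since a run visits each vertex at most once. This sum is at most $F_x(t_{x'})$.

**The predictor.** Let $Z(s,j)=\Gamma^*(o_s,o_j)$. Splitting a path at its last hub before $o_j$ gives, for $j>s$,

$$Z(s,j)=\eta\sum_{x:\ s\le t_x<j}Z(s,t_x)F_x(j), \tag{5.3}$$

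where $x$ ranges over ordinary vertices. Concatenating paths, and using the vertices $q_j$, gives

$$Z(s,i)Z(i,j)\le Z(s,j),\qquad \eta\,Q((s,j])\le Z(s,j). \tag{5.4}$$

By (5.2) and (5.3), $\sum_{y_{j+1}}Z(0,j+1)\le(1+\eta N)Z(0,j)$. Since $\eta N=1/n$, the factors

$$c'_j=\frac{Z(0,j)}{(1+1/n)\,Z(0,j-1)}$$

define a predictor $Q'$.

Let $x'$ be an ordinary vertex of time $j\ge s$. Splitting at the last hub again gives $\Gamma^*(o_s,x')\le Z(s,j)+\eta NZ(s,j)\le2Z(s,j)$. Each ordinary vertex is entered from its hub with weight $\eta$. Hence, for all vertices with $t_x\le t_{x'}$,

$$\Gamma^*(x,x')\le\frac2\eta\,Z(t_x,t_{x'}). \tag{5.5}$$

By (5.4), $Z(s,j)\le Z(0,j)/Z(0,s)\le3Q'((s,j])$. Thus $\Gamma^*(x,x')\le CQ'((t_x,t_{x'}])$. Applying this to the pairs $(q_s,q_j)$ and $(u,o_{r_u})$, and to pairs of scanner states, proves (5.1).

**The computation.** We first prove a converse to (5.4). With $K=8NB/\eta^4$,

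$$Z(s,j)\le K\,Z(s,i)Z(i,j)\qquad(s\le i<j). \tag{5.6}$$

Every path from $o_s$ to $o_j$ has exactly one edge $(x,x')$ with $t_x\le i<t_{x'}$. There are at most $2N$ such edges. By hypothesis and (5.4), each weighs at most

$$BQ((t_x,t_{x'}])\le B\eta^{-2}Z(t_x,i)Z(i,t_{x'}).$$

Bound the path sums before and after this edge by (5.5), and combine the factors by (5.4). This gives (5.6).

Now consider a block of times $[s,s']$. Suppose that we have numbers $\sigma(j)$ with

$$\sigma(s)=1,\qquad 1/4\le Z(s,j)/\sigma(j)\le4K .$$

Restrict $\Gamma$ to the block and multiply the weight of each edge $(x,x')$ by $\sigma(t_x)/\sigma(t_{x'})$. By (5.4) and (5.5), every rescaled path sum is at most $32K/\eta$. The rescaled sum from $o_s$ to $o_j$ is at least $1/4$.

An edge that advances time from $t$ to $t'$ has input error at most $\theta Q((t,t'])\le\theta\,\Gamma^*(q_t,q_{t'})$. After rescaling, this error is at most $32K\theta/\eta$. Other edges have error at most $\theta$. One call to Theorem 3.3 therefore gives every $Z(s,j)$ in the block to relative error $S^{O(1)}\theta\le1/2$.

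Split $[0,n]$ recursively in half, and process the blocks from short to long. For a block of length one, take $\sigma(s+1)$ to be our estimate of $\eta c_{s+1}$. This is valid because (5.4) and (5.5) give $\eta c_{s+1}\le Z(s,s+1)\le2NBc_{s+1}/\eta$.

For a longer block with midpoint $i$, take $\sigma(j)$ to be the estimate of $Z(s,j)$ when $j\le i$, and of $Z(s,i)Z(i,j)$ when $j>i$. This is valid by (5.4) and (5.6).

Earlier estimates serve only as scalings, so errors do not accumulate across levels. Each vertex and edge lies in at most two blocks per level. The last level gives all $Z(0,j)$, and hence $Q'$. □

### 5.2 DOUBLING THE SCOPE

A heavy path is not a scanner, because it produces symbols on both of its sides. These sides can be strongly dependent. In a grammar of palindromes, the second half is predictable only from the first. We therefore mix twice, first predicting the left side and then predicting the right side given the left.

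**Lemma 5.3 (Doubling).** *If $Q$ $B$-dominates $U_{k-1}$, then two applications of Lemma 5.2 give a predictor $Q''$ that $B$-dominates $U_k$.*

*Suppose also that $Q$ and the values on $U_{k-1}$ are known to accuracy $\theta$, below a sufficiently small fixed power of $1/S$. Then two further calls to Theorem 3.3 suffice to know $Q''$ and the values on $U_k$ to accuracy $S^{O(1)}\theta$.*

*Proof of Lemma 5.3.* Consider a heavy path from $a$ down to $b$ in $U_k$. Its light children lie in $U_{k-1}$. Those on the left fill $(l_a,l_b]$ in order as we descend. Those on the right fill $(r_b,r_a]$ in order as we ascend.

**The left scanner** has a state at time $l_v$ for each $v\in U_k$, and follows heavy paths downward. A sum gate is a choice state with its own weights. A product gate whose light child is on the left emits that child and moves to the heavy child. Any other product gate moves to its heavy child with weight $1$. A leaf is a choice state with no edges.

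Its path sum $T^{\rm L}(a,b)$ is $T(a,b)$ with all right light children replaced by $1$. Mixing it into $Q$ gives a predictor $Q'$ with

$$T^{\rm L}(a,b)\le CQ'((l_a,l_b]).$$

For an edge $(a,b)$ of this scanner, let $\nu_{ab}$ be its weight divided by $Q'((l_a,l_b])$. Summing over the ancestors $a$ of $b$ in this scanner, including $b$, define

$$h(b)=\sum_a\frac{T^{\rm L}(a,b)}{Q'((l_a,l_b])}.$$

Then

$$1\le h(b)\le SC,\qquad h(b)=1+\sum_{\text{edges }(a,b)}\nu_{ab}\,h(a). \tag{5.7}$$

Both $h(b)$ and $\nu_{ab}$ depend only on $y_1,\dots,y_{l_b}$.

**The right scanner** has a choice state at time $r_b$ for each $b\in U_k$, and follows heavy paths upward. For each edge $(a,b)$ of the left scanner, state $b$ has an edge of weight $\nu_{ab}h(a)/h(b)$. If $r_a=r_b$, this edge leads to $a$. Otherwise it leads to a new state, which emits the light child of $a$ and then moves to $a$.

By (5.7), the weights leaving $b$ add to less than one. They depend only on earlier symbols, so this is a scanner. Its path sums telescope:

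$$W(b,a)=\frac{T(a,b)}{Q'((l_a,l_b])}\cdot\frac{h(a)}{h(b)} .$$

By (5.1) and $C\le B$, the predictor $Q'$ meets the hypothesis of Lemma 5.2. Mixing the right scanner into it gives $Q''$. By (5.1) and (5.7),

$$T(a,b)\le SC\cdot Q'((l_a,l_b])\cdot CQ''((r_b,r_a])\le SC^3\,Q''(I_a\setminus I_b).$$

Every leaf $b$ satisfies $f_b\le CQ''(I_b)$, so (2.1) gives $f_a\le S^2C^4Q''(I_a)$. Thus $Q''$ $B$-dominates $U_k$. In particular, the constant $B$ does not grow with $k$.

For the computation, one transposed call to Theorem 3.3 gives $h$, since the weights $\nu$ have path sums at most $C$. A second call evaluates (2.1) on $U_k$ after scaling by $Q''$, with path sums at most $B$.

Finally we track errors. An error $\theta Q(I_u)$ is at most $C\theta Q'(I_u)$ and at most $C^2\theta Q''(I_u)$. A product of at most $n$ predictor factors increases a small relative error by a factor $O(n)$. All scaled weights are $S^{O(1)}$, and the denominators $h(b)$ are at least one. Each of the constantly many steps therefore multiplies the error by $S^{O(1)}$. □

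### 5.3 RUNNING TIME

Writing Mix for the operation of Lemma 5.2, we obtain the full algorithm.

**Algorithm 2: PredictiveSplash**

```
input: contiguous probabilistic circuit, evidence y
c_j ← average value of the leaves at position j, for all j
evaluate U_0, scaled by Q
for k = 1..⌈log₂ n⌉ do
    Q' ← Mix(Q,  left scanner of U_k)
    Q  ← Mix(Q', right scanner of U_k)
    evaluate U_k, scaled by Q
apply Theorem 4.1 to the circuit scaled by Q
return Q(y) and the quantities in (2.2)
```

**Theorem 5.4 (PredictiveSplash).** *For every contiguous probabilistic circuit of size $S$ there is a predictor $Q$ with the following property. For every $y$, with probability $1-\delta$, PredictiveSplash returns*

- *$Q(y)$ within a factor of two, and*
- *$\mathbf P(y)$ and all $\mathbf P(y,\ v\text{ used})$ within additive error $\epsilon\,Q(y)$.*

*Its work is $O(S\log^8S\,\log(1/\epsilon\delta))$ and its depth is $O(\log^7S\,\log(1/\epsilon\delta))$.*

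*Proof of Theorem 5.4.* The initial $c_j$ form a predictor. On $U_0$ we have $T\le1$, and $f_a\le Sc_j$ at position $j$. So this predictor $B$-dominates $U_0$, and one call to Theorem 3.3 evaluates $U_0$. By Lemma 5.3, the final predictor $Q$ $B$-dominates all gates.

Starting from accuracy $S^{-O(\log S)}$, we obtain the factors of $Q$ to relative error $1/(4n)$. Every product of the computed factors is then within a factor of two of its exact value. This phase has $O(\log^2S)$ rounds of calls to Theorem 3.3. Each round has total size $O(S)$, and $L=O(\log^2S+\log(1/\delta))$ allows a union bound over all calls.

Next we bound the derivatives. A path in the circuit steps to a light child at most $\log_2n$ times. Each such step weighs $f_u\le BQ(I_u)$, where $u$ is the heavy sibling. There are at most $S^i$ ways to choose $i$ light steps, and they are separated by $i+1$ heavy paths. The scopes that these pieces account for partition $I_a\setminus I_b$. Hence

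$$D(a,b)\le\sum_{i\le\log_2n}S^iB^{2i+1}\,Q(I_a\setminus I_b)=S^{O(\log S)}\,Q(I_a\setminus I_b).$$

The circuit scaled by the computed factors thus satisfies Theorem 4.1 with $R=S^{O(\log S)}$. Apply that theorem with error $\epsilon/(6R)$, form the products in (2.2), and undo the scaling. Both phases are within the stated work and depth. □

**Corollary 5.5 (Near-Optimal Parallel Inference).** *Let $Y$ be drawn from a contiguous probabilistic circuit of size $S$. With probability $1-\delta$ over $Y$ and the algorithm, we obtain $\mathbf P(Y)$ to relative error $\epsilon$ and every $\mathbf P(v\text{ used}\mid Y)$ to additive error $\epsilon$. On $p$ processors the running time is*

$$O\big((S/p+1)\log^8S\,\log(1/\epsilon\delta)\big).$$

*Proof of Corollary 5.5.* Apply Theorem 5.4 with accuracy $\epsilon\delta/8$ and failure probability $\delta/2$. By (4.1), $Q(Y)\le2\mathbf P(Y)/\delta$ with probability at least $1-\delta/2$. All errors are then at most $\epsilon\mathbf P(Y)/4$, and we take ratios. □

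Theorem 5.4 also applies to evidence from any other source. If $\mathbf P(y)>0$, the same relative accuracy needs $\Lambda=\max\{0,\log_2(Q(y)/\mathbf P(y))\}$ extra bits, and the cost is linear in $\Lambda$. The algorithm reports $Q(y)$, so the user can check whether enough bits were used. By (4.1), evidence that needs more than $\lambda$ extra bits rejects the model at significance level $2^{-\lambda}$.

## 6 APPLICATIONS

Circuits arising in applications need not have normalized weights. Let $z_v$ be the value of gate $v$ when all leaves are set to $1$. A contiguous circuit with $z_{\rm root}>0$ defines a probabilistic one with weights $w_{vu}z_u/z_v$. We can also carry out this normalization in parallel.

**Lemma 6.1 (Normalization).** *Suppose that, with all leaves set to $1$, a contiguous circuit has values and derivatives at most a given $R$, and $z_{\rm root}\ge1/R$. Then the accuracy guarantee of Corollary 5.5 holds for its normalized distribution $\mathbf P$, with work $S\,\mathrm{polylog}(SR/\epsilon\delta)$ and depth $\mathrm{polylog}(SR/\epsilon\delta)$.*

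*Proof of Lemma 6.1.* Use Theorem 4.1 to compute each $\hat z_v$ within $\theta$ of $z_v$. Let $\mathbf P'$ be the probabilistic circuit with weights proportional to $w_{vu}\hat z_u$, chosen arbitrarily where these all vanish.

At a sum gate with $z_v>0$, the two choice distributions differ in total variation by at most $SR\theta/z_v$. Under $\mathbf P$, this gate is used with probability $D({\rm root},v)z_v/z_{\rm root}\le R^2z_v$. Coupling the two samplers bounds the total variation between their joint laws of choices and evidence by $\beta=S^2R^3\theta$.

Let $\Delta(y)$ be the $\ell_1$ distance between these laws restricted to evidence $y$. Then $\sum_y\Delta(y)\le2\beta$. With probability $1-\delta$ we therefore have $\Delta(Y)\le2\beta\,\mathbf P(Y)/\delta$.

Run Theorem 5.4 on $\mathbf P'$. Its predictor is chosen independently of $Y$, so (4.1) still holds for $Y\sim\mathbf P$. Take $\beta$ and the accuracy to be small constant multiples of $\epsilon\delta$, and rescale $\delta$ by a constant. □

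### 6.1 JUNCTION TREES

Consider a Bayesian network with a rooted junction tree. Assign each conditional probability table, and each observed variable, to a clique containing it. Let $\psi_C$ be the product of the tables assigned to clique $C$, given as a table with $q_C$ entries. Let $d_C$ count the children and assigned observations of $C$. Then $S=\sum_C(1+d_C)q_C$ is the usual cost of BP on the junction tree.

**Corollary 6.2 (Junction Trees).** *Suppose that the values of a fixed set of observed variables are drawn from the network. With probability $1-\delta$, we obtain their likelihood to relative error $\epsilon$ and all posterior clique marginals to entrywise error $\epsilon$. The work is $S\,\mathrm{polylog}(S/\epsilon\delta)$ and the depth is $\mathrm{polylog}(S/\epsilon\delta)$.*

*Proof of Corollary 6.2.* Add a single-valued observation to every clique, and order all observations by a preorder traversal of the tree.

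For each assignment $x_C$, form a gate $g(C,x_C)$ by successive binary products. It multiplies its own indicator leaves for the observations at $C$, and then the matching entries of the children's messages, in traversal order. Each entry of the message leaving $C$ is a sum of gates $g(C,x_C)$ with weights $\psi_C(x_C)$. The root clique sends a single number. This circuit is contiguous and has size $O(S)$. The gate $g(C,x_C)$ is used exactly when $X_C=x_C$.

With all leaves set to $1$, the root has value $1$. Every value and nonzero derivative is a sum, over some set of variables, of a product of conditional probabilities. By the running intersection property, the product includes the table of every summed variable. Bound the other factors by $1$ and sum in reverse topological order. The result is at most $1$, so Lemma 6.1 applies with $R=1$. □

This includes hidden Markov models and directed trees, whatever the value of $\tau_\epsilon$, and networks whose underlying graphs have cycles. The overhead is only polylogarithmic in the size of the clique tables.

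### 6.2 CONTEXT-FREE GRAMMARS

**Corollary 6.3 (Inside-Outside).** *Consider a probabilistic context-free grammar in Chomsky normal form with $g$ rules, whose derivations from every nonterminal terminate almost surely. Draw a sentence from it, and let $n$ be its length. With probability $1-\delta$, we obtain the sentence probability to relative error $\epsilon$ and the posterior probability of every labelled span to additive error $\epsilon$. The work is $gn^3\,\mathrm{polylog}(gn/\epsilon\delta)$ and the depth is $\mathrm{polylog}(gn/\epsilon\delta)$.*

*Proof of Corollary 6.3.* The inside algorithm has a sum gate for each nonterminal and span, weighted by rule probabilities. It has a product gate for each binary rule, span and split point, and an indicator leaf for each terminal rule and position. This circuit is contiguous and has size $O(gn^3)$.

Set all leaves to $1$. A sum gate then holds the probability that its nonterminal derives a string of the given length, so every value is at most $1$.

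A derivative between sum gates is a total probability of partial derivations. Each has one unexpanded node, with prescribed numbers of words to its left and right. These events are disjoint, because distinct nonterminal nodes of a derivation have distinct spans. So these derivatives are at most $1$. The remaining derivatives follow by multiplying by values and rule probabilities, and are also at most $1$.

Finally, $z_{\rm root}$ is the probability of length $n$. The lengths for which it is below $\delta/(4n^2)$ have total probability less than $\delta/2$. For any other length, condition on that length and apply Lemma 6.1 with $R=4n^2/\delta$, accuracy $\epsilon/3$ and failure probability $\delta/4$. Theorem 4.1 gives $z_{\rm root}$ to relative error $\epsilon/3$ with the same failure probability. Multiplying by it recovers the sentence probability. □

## 7 CONCLUSION

We showed that the sequential term in the running time of BP schedules can be removed with only polylogarithmic overhead when the evidence is drawn from the model. The result holds for every contiguous probabilistic circuit, and extends to junction trees of Bayesian networks and to context-free grammars. The proof has two parts: well-scaled monotone circuits parallelize efficiently, and a predictor built in parallel supplies the scale.

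The result has several limits. Removing the assumption on the evidence would solve reachability in layered DAGs at the same cost. To see this, let the hidden chain be a random walk and observe only whether it ends at the target. The nearly linear work algorithms for directed reachability that we know have polynomial depth [Ashvinkumar et al., 2026].

For circuits with arbitrary scopes we prove only Theorem 4.1, and finding their scale in parallel remains open. We do not treat max-product inference or the fixed points of loopy BP. Finally, our bounds count arithmetic operations, their logarithmic exponents are large, and we have not evaluated the algorithm experimentally.
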